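\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\HH{{\mathbb H}}
\def\ii{{\rm i}}
\def\sT{{\sf T}}
\def\sS{{\sf S}}
\def\sm{{\sf m}}
\def\cE{{\mathcal E}}
\def\mmse{{\rm mmse}}
\def\Sine{{\rm Sine}}
\def\pv{{\rm p.v.}}
\def\normal{{\mathcal N}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Local Eigenvalue Statistics and the Optimality of\\ Approximate Message Passing in Rotationally Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$1$ signal is observed in rotationally invariant noise. The best known efficient estimator is orthogonal Approximate Message Passing (OAMP), whose error depends on the noise only through its limiting spectral density. It has been put forward as a candidate for the optimal polynomial-time method. We show that OAMP can be optimal only if the noise eigenvalues have, on the scale of their spacing, the statistics of the Gaussian orthogonal ensemble. We introduce AMP algorithms with PCA initialization whose denoisers also read the gaps between neighboring eigenvalues of the data, and we compute the smallest error in this class. For every non-Gaussian prior and every signal strength above the PCA threshold, this error equals that of OAMP if the local statistics of the noise are $\Sine_1$, and it is strictly smaller in all other cases. For i.i.d.\ noise eigenvalues and a finitely supported prior, it is zero at finite signal strength. The proof rests on a characterization of $\Sine_1$ as the only local statistics for which the eigenvector overlaps remain independent Gaussians after a rank-$1$ perturbation.
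\end{abstract}

\section{Introduction}

Suppose that an unknown vector $\bs u^*\in\R^n$ is observed through the symmetric matrix
\begin{equation}\label{eq:model}
\bs X=\frac{\alpha}{n}\bs u^*{\bs u^*}^\sT+\bs W\in\R^{n\times n}.
\end{equation}
Here $\alpha>0$ is the signal strength, and the noise $\bs W$ is rotationally invariant: its eigenvectors are uniformly random and its eigenvalues are arbitrary. Above a threshold on $\alpha$, principal component analysis (PCA) returns a vector correlated with $\bs u^*$ \cite{BGN}. If the entries of $\bs u^*$ follow a known prior, approximate message passing (AMP) can do better, and its error is tracked by a deterministic recursion called state evolution \cite{BM,Bol}.

AMP for rotationally invariant matrices was developed in \cite{OCW,Fan}. Mondelli and Venkataramanan \cite{MV}, and independently Zhong, Wang and Fan \cite{ZWF}, made it practical for \eqref{eq:model} by initializing it with PCA. The paper \cite{MV} tests the method on Wishart noise and on noise with i.i.d.\ uniform eigenvalues, and it asks how to design an optimal AMP. A candidate answer has since emerged. Barbier et al.\ \cite{BCMS,BCMX} predicted the Bayes-optimal error with the replica method. Dudeja, Liu and Ma \cite{DLM} found an orthogonal AMP (OAMP) whose fixed point equations match the prediction. They proved that it is the best in a broad class of iterative methods, and suggested that it may be the best polynomial-time estimator.

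All these results describe the noise by its limiting spectral density, but they do not concern the same noise. The algorithmic results allow arbitrary eigenvalues. The replica computations assume a trace ensemble, with density proportional to $\exp(-\frac n2{\rm Tr}\,V(\bs W))$, whose eigenvalues repel each other like those of the Gaussian orthogonal ensemble (GOE). This leaves open for which rotationally invariant noise OAMP is the right answer.

\paragraph{Main contribution.} We show that the question is governed by the noise spectrum on the scale $1/n$. We define \emph{local AMP} algorithms, which work in the eigenbasis of $\bs X$ and denoise each coordinate using a bounded number of neighboring coordinates and eigenvalue gaps. They run in polynomial time, they include OAMP, and they do not need the eigenvalues of $\bs W$. Theorem \ref{thm:se} gives the smallest error that they can reach.

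Our main result, Theorem \ref{thm:main}, is a dichotomy. If the local statistics of the noise are those of the GOE, namely the $\Sine_1$ process, then no local AMP improves on OAMP. For \emph{every} other local statistics, some local AMP is strictly better than OAMP run to convergence. This holds for each non-Gaussian prior and each $\alpha$ above the PCA threshold. Thus GOE local statistics are necessary for OAMP to be optimal, whether among polynomial-time estimators or among all estimators. The gain need not be small. With i.i.d.\ noise eigenvalues and a Rademacher prior, as in the experiments of \cite{MV}, the error of local AMP drops to zero at a finite $\alpha$, while that of OAMP never does (Theorem \ref{thm:iid}).

The key step is a result on point processes (Theorem \ref{thm:char}). The overlaps of $\bs u^*$ with the eigenvectors of $\bs W$ always look like i.i.d.\ Gaussians, independent of the eigenvalues. We prove that its overlaps with the eigenvectors of $\bs X$ have the same property locally only if the local statistics are $\Sine_1$. This resembles Kac's theorem \cite{Kac}, in which independence of the coordinates in rotated frames forces a Gaussian law.

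\paragraph{Related work.} For GOE noise, AMP with PCA initialization was analyzed in \cite{MoV}, and the Bayes-optimal error for the Rademacher prior was found in \cite{DAM}. OAMP and the replica prediction were extended to rectangular matrices in \cite{CLM,CSB}. For noise with independent entries of given variance, the Gaussian law is the least favorable, and other laws are exploited by transforming the entries \cite{PWBM}. Theorem \ref{thm:main} is a counterpart for rotationally invariant noise, with the local eigenvalue process in the role of the entry distribution.

Our iteration has the form of orthogonal or vector AMP \cite{MP,RSF}, with a nonlinear step on both sides of the orthogonal matrix \cite{SRF} and a non-separable denoiser \cite{FPRSS}. Its state evolution is proved by the conditioning method of \cite{Bol,RSF,Tak}, and the optimization over denoisers adapts ideas of \cite{MP,DLM}. What is new in this part is the local limit of the eigenvalues and overlaps of $\bs X$, which acts as a second prior.

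Bogomolny \cite{Bog} observed that the overlaps stay Gaussian after a rank-$1$ perturbation of the GOE. Najnudel and Vir\'ag \cite{NV} defined the perturbation of an infinite point process that we use, and proved that it preserves $\Sine_\beta$ for suitable weights. The ``if'' part of Theorem \ref{thm:char} is therefore essentially known, and our contribution is the converse. Other characterizations of $\Sine_\beta$ use the free energy \cite{EHL}, the DLR equations \cite{Ass}, or the loop equations \cite{BH,Ria}. As in the last of these, we argue from integration by parts, but our hypothesis does not refer to a log-gas. We derive from it a diffusion which is a form of the Brownian carousel of \cite{VV,KS}. Stationary random Herglotz functions were studied in \cite{AW}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.} We write $\langle\bs x\rangle$ for the average of the entries of $\bs x$, and $\HH$ for the open upper half-plane. A Herglotz function is an analytic map $F:\HH\to\HH$, extended by $F(\bar w)=\overline{F(w)}$. Point processes on $\R$ may have multiple points, and they carry the vague topology. The GOE has density proportional to $\exp(-\frac n4{\rm Tr}\,\bs W^2)$. For $|x|<2$, its rescaled eigenvalues $n(\lambda_j-x)$ converge in law to a stationary point process with almost sure density $\sqrt{4-x^2}/(2\pi)$. These limits are dilations of a single process \cite{AGZ,VV}, and we call any of its dilations $\Sine_1$.

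\paragraph{Rank-$1$ estimation.} In \eqref{eq:model}, let $\bs W=\bs O^\sT{\rm diag}(\bs\lambda)\bs O$ with $\bs O$ a Haar orthogonal matrix. We make three assumptions.
\begin{itemize}
\item[(A1)] $\|\bs u^*\|^2=n$, and the empirical distribution of $\bs u^*$ converges in the Wasserstein distance $W_2$ to the law of a variable $U_*$ which is neither constant nor $\normal(0,1)$.
\item[(A2)] The empirical distribution of $\bs\lambda$ converges to a compactly supported law $\mu$ with a bounded density $p$. The extreme eigenvalues converge to the edges $\lambda_\pm$ of its support. Moreover $\alpha>\alpha_{\rm s}=\lim_{w\downarrow\lambda_+}1/G(w)$, where $G(w)=\int(w-x)^{-1}\mu(dx)$.
\item[(A3)] Let $\Lambda\sim\mu$ be independent of the model, and let $\Xi_n=\sum_j\delta_{n(\lambda_j-\Lambda)}$. Then $(\Lambda,\Xi_n)$ converges in law to a pair $(\Lambda,\Xi)$, and $\Xi([0,L])/L\to p(\Lambda)$ in probability as $L\to\infty$.
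\end{itemize}
We take $\bs u^*$ and $\bs\lambda$ deterministic. Random choices independent of $\bs O$ are covered by conditioning, if the assumptions hold in probability with deterministic limits.

The conditional laws $\Pi_x$ of $\Xi$ given $\Lambda=x$ are the \emph{local statistics} of the noise. The noise has \emph{GOE local statistics} if $\Pi_x$ is $\Sine_1$ for $\mu$-almost every $x$.

\paragraph{PCA and overlaps.} Write $\bs X=\bs V{\rm diag}(\bs\theta)\bs V^\sT$ with $\theta_1\le\dots\le\theta_n$, choosing a uniformly random orthonormal basis in each eigenspace. The overlaps and the rescaled gaps are
\[
\bs z=\bs V^\sT\bs u^*,\qquad d_i=n(\theta_{i+1}-\theta_i).
\]
Entries with an index out of range are set to $0$. The last column of $\bs V$ is $\bs u_{\rm PCA}$, and as in \cite{MV} we orient it so that $z_n\ge0$.\footnote{If $U_*$ is symmetric, this amounts to measuring the error up to a global sign. Otherwise the orientation can be read off the empirical distribution of the entries of $\sqrt n\,\bs u_{\rm PCA}$.} By \cite[Theorems 2.1 and 2.2]{BGN}, $\theta_n\to\theta_*=G^{-1}(1/\alpha)>\lambda_+$ and $z_n^2/n\to\rho_\alpha^2=-1/(\alpha^2G'(\theta_*))\in(0,1)$. For $\mu$-almost every $x$, define $\eta(x)\in\R$ and $\phi(x)>0$ by
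\begin{equation}\label{eq:phi}
1-\alpha G(x+\ii0)=\pi\alpha p(x)\,(\eta(x)+\ii),\qquad \phi(x)=|1-\alpha G(x+\ii0)|^2 .
\end{equation}
By the Sherman--Morrison formula, $\frac1n\sum_iz_i^2\delta_{\theta_i}$ converges weakly in probability to the law $\nu$ with Cauchy transform $G/(1-\alpha G)$. Taking boundary values gives $\nu=\phi^{-1}\mu+\nu_\perp$, where $\nu_\perp$ is singular and $\nu_\perp(\{\theta_*\})=\rho_\alpha^2$.

\paragraph{Rank-$1$ perturbation of a point process.} For points $\ell_j$ with weights $c_j$, set
\begin{equation}\label{eq:pv}
\pv\sum_j\frac{c_j}{\ell_j-w}=\lim_{L\to\infty}\sum_jc_j\Big(\frac1{\ell_j-w}-\frac{\ell_j}{\ell_j^2+L^2}\Big).
\end{equation}
A stationary point process $\Xi=\sum_j\delta_{\ell_j}$ is \emph{regular with intensity $p>0$} if, almost surely, $\Xi([0,L])/L\to p$ and $m(w)=\pv\sum_j(\ell_j-w)^{-1}$ exists. Attach i.i.d.\ standard Gaussians $g_j$ to its points, and let
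\begin{equation}\label{eq:Q}
Q(w)=\frac1{\pi p}\,\pv\sum_j\frac{g_j^2}{\ell_j-w}.
\end{equation}
For $\eta\in\R$, the equation $Q(t)=-\eta$ has one solution between any two consecutive distinct points of $\Xi$. We give a solution $t_i$ the weight
\begin{equation}\label{eq:omega}
\omega_i=\pi p\,(1+\eta^2)/Q'(t_i).
\end{equation}
At each point of $\Xi$ of multiplicity $k\ge2$, we also place $k-1$ points of weight $0$. The resulting process $\Theta=\sum_i\delta_{t_i}$, with its weights, is the \emph{perturbation of $\Xi$ at level $\eta$}.

\paragraph{Local limit of the data.} Appendix \ref{app:local} shows that $\Pi_x$ is regular with intensity $p(x)$. Draw $\Lambda\sim\mu$. Given $\Lambda=x$, take the perturbation of $\Pi_x$ at level $\eta(x)$ under its Palm distribution, that is, as seen from a typical point $t_0=0$ \cite{LP}. Label the points in increasing order and put
\begin{equation}\label{eq:field}
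\Delta_k=t_{k+1}-t_k,\qquad Z_k=\pm\sqrt{\omega_k/\phi(\Lambda)},\qquad k\in\mathbb Z,
\end{equation}
with independent fair signs. Proposition \ref{prop:local} shows that $(\Lambda,(\Delta_k,Z_k)_k)$ is the limit of the empirical distribution over $i$ of $(\theta_i,(d_{i+k},z_{i+k})_k)$. Given $\Lambda$, the sequence \eqref{eq:field} is stationary, and
\begin{equation}\label{eq:var}
\E\{Z_0^2\mid\Lambda\}=1/\phi(\Lambda).
\end{equation}
So the variance of the overlaps does not depend on the local statistics, although their law does.

\section{Local Approximate Message Passing}

\subsection{Algorithm and State Evolution}

The algorithm starts from $\bs r^1=\sqrt n\,\bs u_{\rm PCA}$. For $t\ge1$, it computes
\begin{equation}\label{eq:amp}
\begin{aligned}
\bs u^t&={\sf u}_t(\bs r^1,\dots,\bs r^t)-\sum_{s=1}^t\langle\partial_s{\sf u}_t\rangle\,\bs r^s, &\qquad \bs y^t&=\bs V^\sT\bs u^t,\\
\bs h^t&={\sf h}_t(\bs y^1,\dots,\bs y^t)-\sum_{s=1}^t\langle\partial_s{\sf h}_t\rangle\,\bs y^s, &\qquad \bs r^{t+1}&=\bs V\bs h^t .
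\end{aligned}
\end{equation}
The function ${\sf u}_t:\R^t\to\R$ is Lipschitz and $C^1$, and it acts entrywise. The spectral denoiser has the form
\begin{equation}\label{eq:h}
{\sf h}_t(\bs y^1,\dots,\bs y^t)_i=\sum_{s=1}^t\psi_{t,s}(\theta_i)\,y_i^s+\chi_t\Big(\theta_i,\big(d_{i+k},y^1_{i+k},\dots,y^t_{i+k}\big)_{|k|\le K}\Big),
\end{equation}
where $\psi_{t,s}$ is bounded and continuous, and $\chi_t$ is bounded and $C^1$ with bounded derivatives. The $i$-th entry of $\partial_s{\sf h}_t$ is the derivative of \eqref{eq:h} in $y_i^s$, and similarly for $\partial_s{\sf u}_t$. The output after $T$ iterations is $\hat{\bs u}=\hat{\sf u}(\bs r^1,\dots,\bs r^T)$, for a Lipschitz function $\hat{\sf u}$ acting entrywise. Neither these functions nor $K$ depend on $n$.

We call this a \emph{local AMP}. It costs one eigendecomposition and $O(n^2)$ operations per iteration. If all $\chi_t$ vanish, the algorithm only multiplies vectors by fixed functions of $\bs X$. It is then an OAMP algorithm as in \cite{DLM}, initialized with PCA.

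Let $N,N_k$ be independent standard Gaussians. We need three error functions:
\begin{align*}
\mmse_U(\gamma)&=\E\big\{(U_*-\E\{U_*\mid\gamma U_*+\sqrt\gamma N\})^2\big\},\\
\mmse_Z(\gamma)&=\E\big\{(Z_0-\E\{Z_0\mid\Lambda,(\Delta_k,\ \gamma Z_k+\sqrt\gamma N_k)_{k\in\mathbb Z}\})^2\big\},\\
\mmse_\circ(\gamma)&=\E\{1/(\phi(\Lambda)+\gamma)\}.
\end{align*}
All three are positive. For each subscript, put $\sS(\gamma)=1/\mmse(\gamma)-1-\gamma$. The state evolution recursions are
\begin{equation}\label{eq:se}
\gamma_1=\gamma_1^\circ=\frac{\rho_\alpha^2}{1-\rho_\alpha^2},\qquad \gamma_{t+1}=\sS_Z(\sS_U(\gamma_t)),\qquad\gamma^\circ_{t+1}=\sS_\circ(\sS_U(\gamma^\circ_t)).
\end{equation}
In the variable $\gamma/(1+\gamma)$, the last one is the recursion of the optimal OAMP in \cite[Section 3.2]{DLM}. Both sequences are non-decreasing. We set $\cE_T=\mmse_U(\gamma_T)$ and $\cE^\circ_T=\mmse_U(\gamma^\circ_T)$, and write $\cE_\infty$ and $\cE_\infty^\circ$ for the limits.

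\begin{theorem}\label{thm:se}
Assume (A1)--(A3) and fix $T\ge1$. For every local AMP with $T$ iterations, $\frac1n\|\hat{\bs u}-\bs u^*\|^2$ converges in probability to a constant. The infimum of these constants is $\cE_T$. Their infimum over OAMP algorithms is $\cE_T^\circ$.
\end{theorem}

The proof is in Appendix \ref{app:se}, which also gives the state evolution for arbitrary denoisers.

\subsection{When OAMP Is Optimal}

We can now state the main result. Section \ref{sec:sketch} outlines the argument, and Appendix \ref{app:main} completes it.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If the noise has GOE local statistics, then $\cE_T=\cE^\circ_T$ for all $1\le T\le\infty$.
\item[(b)] Otherwise, $\cE_T<\cE_T^\circ$ for all $2\le T\le\infty$. In particular, some polynomial-time estimator has limiting error strictly below $\cE^\circ_\infty$.
\end{itemize}
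\end{theorem}

The dichotomy comes from the following characterization, proved in Appendix \ref{app:char}.

\begin{theorem}\label{thm:char}
Let $\Xi$ be a regular point process, let $\eta\in\R$, and let $(\Theta,(\omega_i))$ be the perturbation of $\Xi$ at level $\eta$. The weights $\omega_i$ are i.i.d.\ $\chi^2_1$ variables conditionally on $\Theta$ if and only if $\Xi$ is $\Sine_1$.
\end{theorem}

\paragraph{Assumptions of the theorems.} The convergence in (A3) always holds along subsequences, since $\Xi_n$ has intensity at most $\|p\|_\infty$. The second part of (A3) says that most windows much longer than $1/n$ contain about the number of eigenvalues predicted by $p$. We assume no rate of convergence, no rigidity and no joint density for the eigenvalues. The prior $\normal(0,1)$ must be excluded, because then $\sS_U=0$ and the two recursions in \eqref{eq:se} coincide.

\paragraph{How local statistics influence AMP.} The likelihood gives some intuition. If the eigenvalues have joint density $f$, then $\bs W$ has density proportional to $f(\bs\lambda)/\prod_{j<k}|\lambda_j-\lambda_k|$. For a trace ensemble the product cancels, and the log-likelihood of a candidate $\bs u$ is a smooth linear statistic of the eigenvalues of $\bs X-\frac\alpha n\bs u\bs u^\sT$. In other cases the likelihood also tests whether these eigenvalues are spaced correctly. The optimality theorem of \cite{DLM} concerns fixed functions of $\bs X$, which cannot resolve the spacings, so it is consistent with Theorem \ref{thm:main}.

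\paragraph{Scope.} Part (b) is witnessed by an algorithm, so it rules out both Bayes optimality and polynomial-time optimality of OAMP. Part (a) is a statement about local AMP only. We do not prove that $\cE_\infty$ is the Bayes-optimal error, and we do not treat rectangular matrices.

\section{Examples}\label{sec:ex}

\paragraph{Independent eigenvalues.} Let the $\lambda_j$ be i.i.d.\ with a compactly supported law $\mu$ of bounded density. The rescaled eigenvalues near two distinct Lebesgue points of $p$ converge to independent Poisson processes. Hence (A3) holds in probability, with $\Pi_x$ Poisson. Theorem \ref{thm:main} gives a strict gain for every $\alpha>\alpha_{\rm s}$. For discrete signals and large $\alpha$, the gain is the entire error.

\begin{theorem}\label{thm:iid}
Let the noise eigenvalues be i.i.d.\ as above, and let (A1) hold with $U_*$ finitely supported. There is $\alpha_0<\infty$ such that $\cE_\infty=0<\cE_\infty^\circ$ for all $\alpha\ge\alpha_0$.
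\end{theorem}

\paragraph{Semicircular noise.} Many noise models share the semicircle law. If the eigenvalues are its quantiles, $\Pi_x$ is a randomly shifted lattice. If they form a Gaussian $\beta$-ensemble, $\Pi_x$ is $\Sine_\beta$ \cite{LS,EHL}, and Theorem \ref{thm:main}(b) applies to every $\beta\ne1$. So both weaker and stronger repulsion than in the GOE make estimation easier.

For the semicircle law, the comparison extends to all estimators. Let $\bs u^*$ have i.i.d.\ Rademacher entries, let $\alpha>1$, and put
\[
{\rm MMSE}_n=n^{-2}\,\E\big\|\bs u^*{\bs u^*}^\sT-\E\{\bs u^*{\bs u^*}^\sT\mid\bs X\}\big\|_F^2 .
\]
For GOE noise, ${\rm MMSE}_n\to1-\gamma_*^2/\alpha^4$, where $\gamma_*$ is the unique positive solution of $\gamma=\alpha^2(1-\mmse_U(\gamma))$ \cite{DAM}.

\begin{corollary}\label{cor}
In this setting, every noise that satisfies (A2)--(A3) with the semicircle law on $[-2,2]$ has $\limsup_n{\rm MMSE}_n\le1-\gamma_*^2/\alpha^4$. The inequality is strict unless the noise has GOE local statistics.
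\end{corollary}

Theorem \ref{thm:iid} is proved in Appendix \ref{app:iid}, and Corollary \ref{cor} in Appendix \ref{app:main}.

\section{Proof Sketch}\label{sec:sketch}

\paragraph{Two priors and a Haar matrix.} Given $\bs\theta$ and $\bs z$, the matrix $\bs V$ is uniform among orthogonal matrices with $\bs V\bs z=\bs u^*$. The corrections in \eqref{eq:amp} then make $\bs r^t$ look like a multiple of $\bs u^*$ plus Gaussian noise, and $\bs y^t$ like a multiple of $\bs z$ plus Gaussian noise. The algorithm alternates between two denoising problems, with priors $U_*$ and \eqref{eq:field}. The best denoisers transform the signal-to-noise ratio (SNR) by $\sS_U$ and $\sS_Z$, which gives Theorem \ref{thm:se}.

\paragraph{Gaussian overlaps are the worst case.} By \eqref{eq:var}, $\mmse_\circ$ is the error of a linear estimator of $Z_0$. Hence $\sS_Z\ge\sS_\circ$. If equality holds at one positive SNR, the posterior mean is linear, and this forces the $Z_k$ to be i.i.d.\ Gaussians given the gaps. Theorem \ref{thm:main} is thereby reduced to Theorem \ref{thm:char}.

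\paragraph{Gaussian overlaps force $\Sine_1$.} The perturbed process is encoded by $\tilde Q=(\eta Q-1)/(Q+\eta)$, a rotation of $Q$ about the point $\ii$ of the hyperbolic plane. If both functions have Gaussian weights, we can integrate by parts in either set of weights. Each identity involves the unknown unweighted transform, of $\Xi$ or of $\Theta$. But the difference of these transforms is $Q'/(Q+\eta)$. Subtracting the identities therefore gives closed equations for the joint law of $Q(w_1),\dots,Q(w_d)$.

We use these equations in two directions. Translating all the $w_k$ shows that the law of $Q$ is invariant under every rotation about $\ii$. Dilating them gives a second-order evolution equation, which is not parabolic as it stands. Its only negative direction is the rotation, which has just been shown to act trivially. What remains is the forward equation of a diffusion by M\"obius maps. Its initial law is forced, so there is at most one solution. The GOE provides one.

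{\small
\begin{thebibliography}{FPRSS18}
\bibitem[AGZ10]{AGZ} G. Anderson, A. Guionnet, O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem[Ass26]{Ass} T. Assiotis, \emph{Uniqueness for DLR equations of $\Sine_\beta$}, arXiv:2609.06832.
\bibitem[AW15]{AW} M. Aizenman, S. Warzel, \emph{On the ubiquity of the Cauchy distribution in spectral problems}, Probab. Theory Related Fields 163 (2015).
\bibitem[BCMS23]{BCMS} J. Barbier, F. Camilli, M. Mondelli, M. S\'aenz, \emph{Fundamental limits in structured principal component analysis and how to reach them}, Proc. Natl. Acad. Sci. 120 (2023).
\bibitem[BCMX24]{BCMX} J. Barbier, F. Camilli, M. Mondelli, Y. Xu, \emph{Information limits and Thouless--Anderson--Palmer equations for spiked matrix models with structured noise}, arXiv:2405.20993.
\bibitem[BGN11]{BGN} F. Benaych-Georges, R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).
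\bibitem[BH26]{BH} P. Bourgade, J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem[BM11]{BM} M. Bayati, A. Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem[Bog16]{Bog} E. Bogomolny, \emph{Modification of the Porter--Thomas distribution by rank-one interaction}, arXiv:1608.07044.
\bibitem[Bol14]{Bol} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014).
\bibitem[CLM26]{CLM} H. Chen, S. Liu, J. Ma, \emph{Orthogonal approximate message passing algorithms for rectangular spiked matrix models with rotationally invariant noise}, arXiv:2602.03283.
\bibitem[CSB+26]{CSB} Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang, \emph{Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise}, arXiv:2610.16797.
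\bibitem[DAM17]{DAM} Y. Deshpande, E. Abbe, A. Montanari, \emph{Asymptotic mutual information for the balanced binary stochastic block model}, Inf. Inference 6 (2017).
\bibitem[DLM24]{DLM} R. Dudeja, S. Liu, J. Ma, \emph{Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise}, arXiv:2405.18081.
\bibitem[EHL21]{EHL} M. Erbar, M. Huesmann, T. Lebl\'e, \emph{The one-dimensional log-gas free energy has a unique minimizer}, Comm. Pure Appl. Math. 74 (2021).
\bibitem[Fan22]{Fan} Z. Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. 50 (2022).
\bibitem[FPRSS18]{FPRSS} A. Fletcher, P. Pandit, S. Rangan, S. Sarkar, P. Schniter, \emph{Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis}, NeurIPS, 2018.
\bibitem[Kac39]{Kac} M. Kac, \emph{On a characterization of the normal distribution}, Amer. J. Math. 61 (1939).
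\bibitem[KS09]{KS} R. Killip, M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles}, Duke Math. J. 146 (2009).
\bibitem[LP17]{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem[LS17]{LS} T. Lebl\'e, S. Serfaty, \emph{Large deviation principle for empirical fields of log and Riesz gases}, Invent. Math. 210 (2017).
\bibitem[MP17]{MP} J. Ma, L. Ping, \emph{Orthogonal AMP}, IEEE Access 5 (2017).
\bibitem[MV21a]{MV} M. Mondelli, R. Venkataramanan, \emph{PCA initialization for approximate message passing in rotationally invariant models}, arXiv:2106.02356.
\bibitem[MV21b]{MoV} A. Montanari, R. Venkataramanan, \emph{Estimation of low-rank matrices via approximate message passing}, Ann. Statist. 49 (2021).
\bibitem[NV19]{NV} J. Najnudel, B. Vir\'ag, \emph{The bead process for beta ensembles}, arXiv:1904.00848.
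\bibitem[OCW16]{OCW} M. Opper, B. \c{C}akmak, O. Winther, \emph{A theory of solving TAP equations for Ising models with general invariant random matrices}, J. Phys. A 49 (2016).
\bibitem[PWBM18]{PWBM} A. Perry, A. Wein, A. Bandeira, A. Moitra, \emph{Optimality and sub-optimality of PCA I: spiked random matrix models}, Ann. Statist. 46 (2018).
\bibitem[Ria26]{Ria} V. Riabov, \emph{Loop equations characterize the Hua--Pickrell, Sine and Airy processes for all $\beta>0$}, arXiv:2612.46321.
\bibitem[RSF19]{RSF} S. Rangan, P. Schniter, A. Fletcher, \emph{Vector approximate message passing}, IEEE Trans. Inform. Theory 65 (2019).
\bibitem[SRF16]{SRF} P. Schniter, S. Rangan, A. Fletcher, \emph{Vector approximate message passing for the generalized linear model}, Asilomar Conference, 2016.
\bibitem[Tak20]{Tak} K. Takeuchi, \emph{Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements}, IEEE Trans. Inform. Theory 66 (2020).
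\bibitem[VV09]{VV} B. Valk\'o, B. Vir\'ag, \emph{Continuum limits of random matrices and the Brownian carousel}, Invent. Math. 177 (2009).
\bibitem[ZWF21]{ZWF} X. Zhong, T. Wang, Z. Fan, \emph{Approximate message passing for orthogonally invariant ensembles: multivariate non-linearities and spectral initialization}, arXiv:2110.02318.
\end{thebibliography}}

\appendix

\section{The Local Limit of the Data}\label{app:local}

\subsection{Principal Values}

\begin{lemma}\label{lem:pv}
Let $\sum_jc_j\delta_{\ell_j}$, with $c_j\ge0$, be a stationary random measure with almost sure density $p\in(0,\infty)$. If the limit \eqref{eq:pv} exists in probability along some sequence $L\to\infty$, then it exists almost surely. It is a Herglotz function $F$ which commutes with translations of the measure, and $F(\ii L)\to\ii\pi p$ almost surely.
\end{lemma}

\begin{proof}
Changing $L$ in \eqref{eq:pv} only adds a real constant. So the limit $F$ along the sequence is Herglotz, and the sum in \eqref{eq:pv} equals $F(w)-\Re F(\ii L)$. The density assumption gives $\Im F(\ii L)=\sum_jc_jL/(\ell_j^2+L^2)\to\pi p$. The derivative of $\ell/(\ell^2+L^2)$ is at most $1/(\ell^2+L^2)$ in modulus, so a fixed translation changes the subtracted terms by $O(1/L)$ in total. Hence $F$ commutes with translations.

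The value of $(F-\ii)/(F+\ii)$ at $\ii L$ is a Poisson average of its values on $\R+\ii$, which form a bounded stationary process. By the ergodic theorem, it converges almost surely as $L\to\infty$. Along the given sequence $\Re F(\ii L)\to0$ in probability, and this identifies the limit.
\end{proof}

Let $\Xi$ be regular. The sum $\sum_j(g_j^2-1)\ell_j/(\ell_j^2+L^2)$ has variance $O(1/L)$, so the lemma applies with $c_j=g_j^2$. Thus $Q$ is well defined and stationary, $Q(\ii L)\to\ii$, and
\begin{equation}\label{eq:center}
\pi p\,Q(w)-m(w)=\sum_j\frac{g_j^2-1}{\ell_j-w}\qquad\text{in }L^2,\quad w\notin\R .
\end{equation}
The function $\tilde Q=(\eta Q-1)/(Q+\eta)$ is meromorphic and Herglotz, and $\tilde Q(\ii L)\to\ii$. Computing its residues, its Nevanlinna representation is
\begin{equation}\label{eq:Qtilde}
\tilde Q(w)=\eta-\frac{1+\eta^2}{Q(w)+\eta}=\frac1{\pi p}\,\pv\sum_i\frac{\omega_i}{t_i-w}.
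\end{equation}
Since $\Im\tilde Q(\ii L)\to1$, the ergodic theorem shows that $\sum_i\omega_i\delta_{t_i}$ has intensity $p$. So does $\Theta$, which interlaces $\Xi$. Hence $\omega_0$ has Palm expectation $1$, which is \eqref{eq:var}.

\subsection{Convergence of Gaps and Overlaps}

\begin{proposition}\label{prop:local}
Let $\alpha>0$, let $\mu$ have a bounded density, and assume (A3). Then $\Pi_x$ is regular with intensity $p(x)$ for $\mu$-almost every $x$. For every $K$ and every bounded continuous $H$,
\begin{equation}\label{eq:local}
\frac1n\sum_{i=1}^nH\big(\theta_i,(d_{i+k},z_{i+k})_{|k|\le K}\big)\longrightarrow\E\big\{H\big(\Lambda,(\Delta_k,Z_k)_{|k|\le K}\big)\big\}\quad\text{in probability}.
\end{equation}
Suppose instead that $\bs\lambda$ is random, that (A3) holds for the joint randomness of $\bs\lambda$ and $\Lambda$, and that $\bs u^*$ is an independent standard Gaussian vector. Then the expectation of the left side has the same limit.
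\end{proposition}

\begin{proof}
\emph{Step 1: regularity.} The laws of $\Lambda$ and $\Lambda+s/n$ are at vanishing total variation distance, so $\Pi_x$ is stationary. By (A3) and the ergodic theorem, its almost sure density is $p(x)$. The law of $\Lambda$ does not depend on $n$, so by Lusin's theorem any measurable function of $\Lambda$ may be included in the convergence (A3). Put $\ell^n_j=n(\lambda_j-\Lambda)$. For $\varphi\ge0$ we have $\E\sum_j\varphi(\ell_j^n)\le\|p\|_\infty\int\varphi$. Therefore sums of continuous functions that are $O(\ell^{-2})$ also converge jointly in law.

Let $m_n(w)=\sum_j(\ell_j^n-w)^{-1}$, and write $\lim_{L,n}$ for a limit in probability as $n\to\infty$ and then $L\to\infty$. As a function of the value of $\Lambda$, $\pi^{-1}\Im m_n(\ii L)$ is a probability density $p_{n,L}$, and $-\pi^{-1}\Re m_n(\ii L)$ is its Hilbert transform. By the previous paragraph, $\lim_{L,n}p_{n,L}(\Lambda)=p(\Lambda)$. Hence
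\[
\E\|p_{n,L}-p\|_1=2\,\E\{(1-p_{n,L}(\Lambda)/p(\Lambda))_+\}\longrightarrow0 .
\]
The Hilbert transform is of weak type $(1,1)$, and $p$ is bounded. It follows that
\begin{equation}\label{eq:far}
\lim_{L,n}m_n(\ii L)=-G(\Lambda+\ii0).
\end{equation}
For $\Xi$ with unit weights, the difference of the sums \eqref{eq:pv} at $L$ and $L'$ is the limit in law of $\Re m_n(\ii L')-\Re m_n(\ii L)$. By \eqref{eq:far} these sums are Cauchy in probability, so they converge almost surely along a sequence. Lemma \ref{lem:pv} now gives regularity.

\emph{Step 2: the spectrum near $\Lambda$.} Let $\bs g=\bs O\bs u^*$ and $t_i^n=n(\theta_i-\Lambda)$. Up to a scalar factor that tends to $1$, $\bs g$ is a standard Gaussian vector independent of $(\bs\lambda,\Lambda)$. Define $F_n(w)=\alpha^{-1}+\sum_jg_j^2/(\ell_j^n-w)$. The determinant lemma and the Sherman--Morrison formula give
\begin{equation}\label{eq:Fn}
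\alpha F_n(w)=\prod_i\frac{t_i^n-w}{\ell_i^n-w},\qquad-\frac1{F_n(w)}=-\alpha+\sum_i\frac{\alpha^2z_i^2}{t_i^n-w}.
\end{equation}
Inserting squared Gaussian weights in $m_n(\ii L)$ changes it by a centered variable of variance $O(1/L)$. So \eqref{eq:far} and \eqref{eq:phi} give $\lim_{L,n}F_n(\ii L)=\pi p(\Lambda)(\eta(\Lambda)+\ii)$. For fixed $L$, the function $F_n(w)-\Re F_n(\ii L)$ is the sum in \eqref{eq:pv} with weights $g_j^2$, and it converges in law to the same sum for $\Xi$. Letting $L\to\infty$, we find that $F_n$ converges in law to
\begin{equation}\label{eq:F}
F=\pi p(\Lambda)\,(Q+\eta(\Lambda)),
\end{equation}
locally uniformly on $\HH$ and jointly with $\Lambda$ and the weighted points.

Take a coupling in which this convergence is almost sure. By the Nevanlinna representation, it is then locally uniform on the complement of $\Xi$ in $\mathbb C$. The argument principle and the first identity in \eqref{eq:Fn} show that $\sum_i\delta_{t_i^n}$ converges to $\Xi$ plus the zeros of $F$ minus the poles of $F$. This is $\Theta$. By the second identity, $\sum_i\alpha^2z_i^2\delta_{t_i^n}$ converges to the Nevanlinna measure of $-1/F$. So $z_i^2\to1/(\alpha^2F'(t_i))=\omega_i/\phi(\Lambda)$ at a zero of $F$, and $z_i^2\to0$ at the remaining points of $\Theta$.

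\emph{Step 3: averaging over $i$.} Given $\bs\theta$ and $(|z_i|)_i$, the signs of $z_1,\dots,z_{n-1}$ are independent and fair. We may therefore assume that $H$ depends only on the moduli of the overlaps, and also that it is uniformly continuous. Fix a continuous, compactly supported probability density $\varphi$, and set
\[
A_n^H(x)=\sum_i\varphi(n(\theta_i-x))\,H\big(x,(d_{i+k},z_{i+k})_{|k|\le K}\big).
\]
The left side of \eqref{eq:local} is $\int A_n^H(x)\,dx+o(1)$. By Step 2, $A_n^H(\Lambda)/p(\Lambda)$ converges in law. By the definition of the Palm distribution, the mean of the limit is the right side of \eqref{eq:local}.

For $H=1$, these variables are non-negative with mean at most $1$, and their limit has mean $1$. Hence they are uniformly integrable, and $\E\int_{\{p=0\}}A_n^1\to0$. As $|A_n^H|\le\|H\|_\infty A_n^1$, the expectations in \eqref{eq:local} converge.

Finally, let $\bs\lambda$ be deterministic and let $\Lambda'$ be an independent copy of $\Lambda$. Windows of length $O(1/n)$ around $\Lambda$ and $\Lambda'$ are disjoint with high probability, so the two weighted noise configurations converge to independent limits. The limit in Step 2 is a measurable function of $\Lambda$ and the limiting weighted configuration. Thus $A_n^H(\Lambda)/p(\Lambda)$ and $A_n^H(\Lambda')/p(\Lambda')$ are asymptotically independent. Truncation and a second moment computation give \eqref{eq:local}.
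\end{proof}

\section{Proof of Theorem \ref{thm:se}}\label{app:se}

We first derive state evolution for arbitrary denoisers. We then record two facts on Gaussian channels, and use them to optimize.

\subsection{State Evolution for General Denoisers}

We define means $a_t,b_t$ and covariance matrices $\bs\Omega,\bs\Sigma$ recursively. On the signal side, let $R_s=b_sU_*+\zeta_s$, where $(\zeta_s)\sim\normal(0,\bs\Sigma)$ is independent of $U_*$. Put
\[
U_t={\sf u}_t(R_1,\dots,R_t)-\sum_{s\le t}\E\{\partial_s{\sf u}_t\}R_s,\qquad a_t=\E\{U_tU_*\},\qquad\Omega_{s,t}=\E\{U_sU_t\}-a_sa_t .
\]
On the spectral side, let $Y_k^s=a_sZ_k+\xi_k^s$. The vectors $(\xi_k^s)_s$ are i.i.d.\ $\normal(0,\bs\Omega)$ over $k$, and independent of $\Lambda$ and \eqref{eq:field}. Let $\tilde H_t$ be the value of \eqref{eq:h} at $(\Lambda,(\Delta_k,Y_k^1,\dots,Y_k^t)_{|k|\le K})$, and put
\[
c_{t,s}=\E\{\partial\tilde H_t/\partial Y_0^s\},\qquad H_t=\tilde H_t-\sum_{s\le t}c_{t,s}Y_0^s,\qquad\Psi_t=\sum_{s\le t}(\psi_{t,s}-c_{t,s})\,a_s .
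\]
Part of the norm of $\bs z$ sits on a vanishing fraction of the coordinates, such as the last one. To account for it, we use the Hilbert space $L^2\oplus L^2(\nu_\perp)$, whose first summand consists of random variables. In this space, set
\[
{\bf Z}=(Z_0,1),\qquad{\bf H}_0=(0,1_{\{\theta_*\}}/\rho_\alpha),\qquad{\bf H}_t=(H_t,\Psi_t)\quad(t\ge1).
\]
By \eqref{eq:var}, $\|{\bf Z}\|=1$. The recursion is closed by $b_{t+1}=\langle{\bf H}_t,{\bf Z}\rangle$ and $\Sigma_{s+1,t+1}=\langle{\bf H}_s,{\bf H}_t\rangle-b_{s+1}b_{t+1}$, for $s,t\ge0$. Gaussian integration by parts gives
\begin{equation}\label{eq:orth}
\E\{U_t\zeta_s\}=0,\qquad\E\{H_t\xi_0^s\}=0\qquad\text{for all }s,t\ge1 .
\end{equation}
We write $\bs x\approx\bs x'$ if $\|\bs x-\bs x'\|/\sqrt n\to0$ in probability.

\begin{proposition}\label{prop:se}
On an enlarged probability space, there are matrices $(\bs\zeta^1,\dots,\bs\zeta^T)$ and $(\bs\xi^1,\dots,\bs\xi^T)$, with i.i.d.\ rows of laws $\normal(0,\bs\Sigma)$ and $\normal(0,\bs\Omega)$, independent of each other and of $(\bs\theta,\bs z)$, such that
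\begin{equation}\label{eq:approx}
\bs r^t\approx b_t\bs u^*+\bs\zeta^t,\qquad\bs y^t\approx a_t\bs z+\bs\xi^t,\qquad t\le T .
\end{equation}
\end{proposition}

\begin{proof}
We use induction along the list $\bs r^1,\bs y^1,\bs r^2,\dots$. Let $\bar{\bs h}^0=\sqrt n\,\bs e_n$, so that $\bs r^1=\bs V\bar{\bs h}^0$. Define $\bar{\bs u}^t$ and $\bar{\bs h}^t$ as in \eqref{eq:amp}, but from the right sides of \eqref{eq:approx} and with the coefficients $\E\{\partial_s{\sf u}_t\}$ and $c_{t,s}$.

\emph{Inner products.} By (A1), the normalized inner products among $\bs u^*,\bar{\bs u}^s,\bs\zeta^s$ converge to those among $U_*,U_s,\zeta_s$. Likewise, those among $\bs z,\bar{\bs h}^s,\bs\xi^s$ converge to those among ${\bf Z},{\bf H}_s,(\xi_0^s,0)$. To see this, write $\bar h_i^t$ as $\Psi_t(\theta_i)z_i$ plus a Gaussian term plus a bounded local term. The contributions quadratic in $z_i$ converge to integrals against $\nu=\phi^{-1}\mu+\nu_\perp$, which have the stated form by \eqref{eq:var}. The other contributions have variance $O(1/n)$ given $(\bs\theta,\bs z)$, since the range of dependence is bounded and $\|\bs z\|^2=n$. Their conditional means converge by Proposition \ref{prop:local}, because $|z_i|$ is uniformly integrable over $i$. For products with $\bar{\bs h}^0$, use $\theta_n\to\theta_*$ and $z_n/\sqrt n\to\rho_\alpha$.

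The same argument gives the limits of the averaged derivatives in \eqref{eq:amp}, as these derivatives are bounded and continuous. The denoisers are Lipschitz uniformly in $n$. Hence $\bs u^t\approx\bar{\bs u}^t$ and $\bs h^t\approx\bar{\bs h}^t$ once \eqref{eq:approx} is known for their inputs.

\emph{Conditioning.} We maintain a $\sigma$-field $\mathcal F$, generated by $(\bs\theta,\bs z)$ and the Gaussian vectors built so far, and $\mathcal F$-measurable matrices $\bs A,\bs B$ with a bounded number of orthonormal columns. They have two properties. First, given $\mathcal F$, the matrix $\bs V$ is uniform among orthogonal matrices with $\bs V\bs A=\bs B$. Second, up to $\approx$, each column of $\sqrt n\bs A$ is a fixed linear combination of the vectors $\bs z,\bar{\bs h}^s,\bs\xi^s$ already used, and each column of $\sqrt n\bs B$ is such a combination of $\bs u^*,\bar{\bs u}^s,\bs\zeta^s$. We start from $\bs A=\bs z/\sqrt n$ and $\bs B=\bs u^*/\sqrt n$. This is valid because the law of $\bs X$ is invariant under conjugation by orthogonal matrices that fix $\bs u^*$.

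Consider the step that computes $\bs y^t$. Decompose
\[
U_t=a_tU_*+\sum_{s<t}\beta_s(U_s-a_sU_*)+U^\perp ,
\]
where $U^\perp$ is orthogonal to $U_*,U_1,\dots,U_{t-1}$ and has norm $\sigma$. By \eqref{eq:orth}, it is also orthogonal to $\zeta_1,\dots,\zeta_t$. Let $\bs u^\perp$ be the corresponding combination of $\bs u^*,\bar{\bs u}^1,\dots,\bar{\bs u}^t$. Then
\[
\bs y^t\approx a_t\bs z+\sum_{s<t}\beta_s\bs\xi^s+\bs V^\sT\bs u^\perp,\qquad\bs B\bs B^\sT\bs u^\perp\approx0,\qquad\|\bs u^\perp\|/\sqrt n\to\sigma .
\]
If $\sigma=0$, we take $\bs\xi^t=\sum_{s<t}\beta_s\bs\xi^s$ and keep $\mathcal F,\bs A,\bs B$. Otherwise, let $\bs e$ be the unit vector along $(\bs I-\bs B\bs B^\sT)\bs u^\perp$. Given $\mathcal F$, the vector $\bs V^\sT\bs e$ is uniform among unit vectors orthogonal to $\bs A$. Using auxiliary randomness, we write it as the normalization of $(\bs I-\bs A\bs A^\sT)\bs n$, with $\bs n$ standard Gaussian and independent of $\mathcal F$. Then $\bs V^\sT\bs u^\perp\approx\sigma\bs n$, and $\bs\xi^t=\sum_{s<t}\beta_s\bs\xi^s+\sigma\bs n$ has the required covariances. We add $\bs n$ to $\mathcal F$, append $\bs V^\sT\bs e$ to $\bs A$, and append $\bs e$ to $\bs B$. Both properties are preserved.

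The step that computes $\bs r^{t+1}$, for $t\ge0$, is the same with the two sides exchanged.
\end{proof}

In particular, $\frac1n\|\hat{\bs u}-\bs u^*\|^2\to\E\{(\hat{\sf u}(R_1,\dots,R_T)-U_*)^2\}$ in probability.

\subsection{Gaussian Channels}

Let $S$ be $U_*$ or $Z_0$, with the corresponding functions $\mmse$ and $\sS$. We observe $\bs aS+\bs\xi\in\R^t$ with $\bs\xi\sim\normal(0,\bs\Omega)$. If $S=Z_0$, we also observe $\Lambda$, the gaps, and the analogous vectors at all other sites, with independent noise. The SNR of the channel is the least $\gamma$ such that $(\bs x^\sT\bs a)^2\le\gamma\,\bs x^\sT\bs\Omega\bs x$ for all $\bs x$. An estimator $H\in L^2$ is \emph{orthogonal} if $\E\{H\bs\xi\}=0$, and its error is $\E\{(H-S)^2\}$.

\begin{lemma}\label{lem:orth}
If the SNR is at most $\gamma$, every estimator has error at least $\mmse(\gamma)$, and every orthogonal estimator has error at least $1/(1+\sS(\gamma))$. For the channel $Y=\gamma S+\xi$ with $\xi\sim\normal(0,\gamma)$, the second bound is attained by the orthogonal estimator
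\[
H^*=\frac{\hat S-\sm Y}{1-\sm\gamma},
\]
where $\hat S$ is the posterior mean and $\sm=\mmse(\gamma)$. The function $\sS$ is non-decreasing and left-continuous.
\end{lemma}

\begin{proof}
Suppose first that the SNR equals $\gamma$. Then $\bs a=\bs\Omega\bs x$ for some $\bs x$ with $\bs x^\sT\bs a=\gamma$. At each site, $Y=\bs x^\sT(\bs aS+\bs\xi)=\gamma S+\xi$ is a sufficient statistic, and $\xi\sim\normal(0,\gamma)$. This gives the first bound. If $H$ is orthogonal with error $e$, then $(1-c\gamma)H+cY$ has error $(1-c\gamma)^2e+c^2\gamma$. Choosing $c=e/(1+e\gamma)$ gives $\sm\le e/(1+e\gamma)$, which is the second bound.

Since $\E\{S^2\}\le1$, we have $\sm\gamma<1$. Also $\E\{\hat S\xi\}=\E\{SY\}-\gamma\E\{\hat S^2\}=\gamma\sm$, so $H^*$ is orthogonal. Taking $c=\sm$ above shows that its error is $\sm/(1-\sm\gamma)=1/(1+\sS(\gamma))$.

The estimator $H^*$ stays orthogonal if we raise the SNR by adding an independent observation. So $\sS$ is non-decreasing, and both bounds extend to smaller SNRs. Finally, $\mmse$ is the infimum of the errors of bounded continuous estimators that use finitely many sites. Each such error is continuous in $\gamma$, so $\sS$ is lower semicontinuous, and hence left-continuous.
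\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\gamma>0$. Then $\sS_U(\gamma)>0$ and $\sS_Z(\gamma)\ge\sS_\circ(\gamma)$. Equality holds in the latter if and only if, given $\Lambda$ and $(\Delta_k)_k$, the $Z_k$ are i.i.d.\ $\normal(0,1/\phi(\Lambda))$.
\end{lemma}

\begin{proof}
Let $Y_k=\gamma Z_k+\sqrt\gamma N_k$ and $\phi=\phi(\Lambda)$. By \eqref{eq:var}, $Y_0/(\phi+\gamma)$ has error $\mmse_\circ(\gamma)$. In the Gaussian case it is the posterior mean. Conversely, equality forces it to be the posterior mean of $Z_0$, and by stationarity the same holds at every site. Let $f$ be the density of $(Y_k)_{|k|\le K}$ given $\Lambda$ and the gaps. Differentiating the Gaussian convolution and using the tower property,
\[
\partial_k\log f=\E\{Z_k\mid\Lambda,(\Delta_j)_j,(Y_j)_{|j|\le K}\}-\frac{Y_k}\gamma=-\frac{Y_k}{\gamma+\gamma^2/\phi}.
\]
So the $Y_k$ are conditionally i.i.d.\ $\normal(0,\gamma+\gamma^2/\phi)$. Dividing characteristic functions gives the claim on the $Z_k$. With one site and $\phi=1$, the same argument shows that $\sS_U(\gamma)\ge0$, with equality only if $U_*\sim\normal(0,1)$.
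\end{proof}

In particular, $\sS_\circ$ is the function $\sS_Z$ of a Gaussian sequence, so Lemma \ref{lem:orth} applies to it. Moreover $\sS_Z(0)=\sS_\circ(0)\ge\gamma_1$, because $\E\{1/\phi(\Lambda)\}\le1-\rho_\alpha^2$. Hence both sequences in \eqref{eq:se} are non-decreasing.

\subsection{Optimizing the Denoisers}

Put $\tau_t=\sS_U(\gamma_t)>0$.

\emph{Lower bound.} We show by induction that $(R_1,\dots,R_t)$ has SNR at most $\gamma_t$. For $t=1$, we have $b_1=\rho_\alpha$ and $\Sigma_{1,1}=1-\rho_\alpha^2$. Assume the claim for $t$. By \eqref{eq:orth} and Lemma \ref{lem:orth}, every combination $\sum_{s\le t}x_sU_s$ has error at least $1/(1+\tau_t)$. Minimizing over its multiples gives $(\bs x^\sT\bs a)^2\le\tau_t\,\bs x^\sT\bs\Omega\bs x$. So $(Y^1,\dots,Y^t)$ has SNR at most $\tau_t$. By \eqref{eq:orth} and the lemma again,
\[
\Big\|{\bf Z}-\sum_{s=0}^tx_s{\bf H}_s\Big\|^2\ge\E\Big\{\Big(Z_0-\sum_{s=1}^tx_sH_s\Big)^2\Big\}\ge\frac1{1+\gamma_{t+1}}.
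\]
Minimizing over multiples proves the claim for $t+1$. Hence the limiting error is at least $\cE_T$.

\emph{Upper bound.} We show by induction that, after rescaling $\bs r^t$, the pair $(b_t,\Sigma_{t,t})$ can be made arbitrarily close to $(\gamma_t,\gamma_t)$. This holds for $t=1$. We use denoisers that depend only on the latest iterate. For a fixed such denoiser, the new mean and variance are continuous in the old ones. So at each half-step we may assume that the input has exactly the target parameters.

On the signal side, let ${\sf u}_t$ approach the posterior mean in $L^2$. Then $\E\{{\sf u}_t'\}=\E\{{\sf u}_t\zeta_t\}/\gamma_t$ approaches $\sm=\mmse_U(\gamma_t)$, so $U_t$ approaches $(1-\sm\gamma_t)H^*$. The estimator $H^*$ has error $1/(1+\tau_t)$, and no multiple of it does better. Therefore $(1+\tau_t)H^*$ gives $(a_t,\Omega_{t,t})=(\tau_t,\tau_t)$.

On the spectral side, martingale convergence and smooth approximation let $\chi_t$ approach the posterior mean of $Z_0$ in $L^2$, with $K$ large. Since $\nu_\perp$ is singular, we can let $\psi_{t,t}$ approach $1/\tau_t$ in $L^2(\nu_\perp)$ and $0$ in $L^2((1+\phi^{-1})\mu)$. As before, $c_{t,t}$ approaches $\sm=\mmse_Z(\tau_t)$, so ${\bf H}_t$ approaches $(1-\sm\tau_t)(H^*,1)$. The element $(H^*,1)$ is at squared distance $1/(1+\gamma_{t+1})$ from ${\bf Z}$, and no multiple of it is closer. This completes the induction. Letting $\hat{\sf u}$ approach the posterior mean of $U_*$, the error approaches $\cE_T$.

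\emph{OAMP.} If all $\chi_t$ vanish, state evolution depends on \eqref{eq:field} only through \eqref{eq:var}. We may thus compute it with $Z_k$ i.i.d.\ $\normal(0,1/\phi(\Lambda))$, and the lower bound becomes $\cE_T^\circ$. The posterior mean is now $Y_0^t/(\phi(\Lambda)+\tau_t)$. For the upper bound, take $\chi_t=0$ and let $\psi_{t,t}$ approach $1/(\phi+\tau_t)$ in $L^2((1+\phi^{-1})\mu)$ and $1/\tau_t$ in $L^2(\nu_\perp)$. \qed

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

Say that $\Xi$ has property $({\rm P}_\eta)$ if the weights of its perturbation at level $\eta$ are i.i.d.\ $\chi_1^2$ given $\Theta$. In Appendices \ref{app:closed}--\ref{app:unique} we assume $({\rm P}_\eta)$, and show that the law of $Q$ is determined by $p$. In Appendix \ref{app:goe} we identify it.

\subsection{A Closed System of Equations}\label{app:closed}

Under $({\rm P}_\eta)$ no weight vanishes. So $\Xi$ is simple, and we can label the points so that $\ell_j<t_j<\ell_{j+1}$. The imaginary part of $\log(Q+\eta)$ is bounded on $\HH$. Its boundary values are $\pi$ on the intervals $(\ell_j,t_j)$ and $0$ elsewhere. Differentiating the Poisson representation gives
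\[
\frac{Q'(w)}{Q(w)+\eta}=\sum_j\int_{\ell_j}^{t_j}\frac{dx}{(x-w)^2}=\sum_j\Big(\frac1{\ell_j-w}-\frac1{t_j-w}\Big).
\]
At $w=\ii L$, this has modulus at most $\pi/L$. Hence $\Theta$ is regular, and $\tilde m(w)=\pv\sum_i(t_i-w)^{-1}$ satisfies
\begin{equation}\label{eq:mm}
m-\tilde m=Q'/(Q+\eta).
\end{equation}

Fix distinct $w_1,\dots,w_d\in\HH$, and put $w_{-k}=\bar w_k$. Below, the indices $k,l$ run over $\{\pm1,\dots,\pm d\}$. Let $q_k=Q(w_k)$, so that $q_{-k}=\bar q_k$, and let $\partial_k$ be the Wirtinger derivative in $q_k$. A \emph{test function} is a smooth function of $(q_1,\dots,q_d)$ on the product of $d$ Riemann spheres. The vector fields $\partial_k$, $q_k\partial_k$ and $q_k^2\partial_k$ are smooth on this compact manifold, so they preserve test functions. Set
\[
q_{kl}=\frac1{\pi p}\sum_j\frac{g_j^2}{(\ell_j-w_k)(\ell_j-w_l)} .
\]
This equals $(q_k-q_l)/(w_k-w_l)$ for $k\ne l$, and $Q'(w_k)$ for $k=l$. The series is absolutely integrable, locally uniformly in the $w_k$. This justifies the exchanges of sums, derivatives and expectations below.

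Let $\Psi$ be a test function. Given $\Xi$, we apply $\E\{(g^2-1)f(g)\}=\E\{gf'(g)\}$ to each term of \eqref{eq:center}. Since $g_j\,\partial q_l/\partial g_j=2g_j^2/(\pi p(\ell_j-w_l))$, we obtain
\begin{equation}\label{eq:ibp1}
\E\{(\pi p\,q_k-m(w_k))\Psi\}=2\sum_l\E\{q_{kl}\,\partial_l\Psi\}.
\end{equation}
By \eqref{eq:Qtilde} and $({\rm P}_\eta)$, $\tilde Q$ is built from $\Theta$ exactly as $Q$ is built from $\Xi$. So \eqref{eq:ibp1} also holds for $\tilde q_k=\tilde Q(w_k)$. The change of variables is
\[
\tilde q_{kl}=\frac{(1+\eta^2)\,q_{kl}}{(q_k+\eta)(q_l+\eta)},\qquad\frac{\partial}{\partial\tilde q_l}=\frac{(q_l+\eta)^2}{1+\eta^2}\,\partial_l,\qquad q_k-\tilde q_k=\frac{1+q_k^2}{q_k+\eta}.
\]
Thus
\begin{equation}\label{eq:ibp2}
\E\{(\pi p\,\tilde q_k-\tilde m(w_k))\Psi\}=2\sum_l\E\Big\{q_{kl}\,\frac{q_l+\eta}{q_k+\eta}\,\partial_l\Psi\Big\}.
\end{equation}
Subtract \eqref{eq:ibp2} from \eqref{eq:ibp1} and use \eqref{eq:mm}. The terms with $l=k$ cancel. Taking $\Psi=(q_k+\eta)\partial_k\Phi$ for a test function $\Phi$, we arrive at
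\begin{equation}\label{eq:closed}
\E\{Q'(w_k)\,\partial_k\Phi\}=\pi p\,\E\{(1+q_k^2)\,\partial_k\Phi\}-2\sum_{l\ne k}\E\Big\{\frac{(q_k-q_l)^2}{w_k-w_l}\,\partial_k\partial_l\Phi\Big\}.
\end{equation}
The level $\eta$ no longer appears.

\subsection{Translations and Dilations}

Define the real vector fields
\[
J_0=\sum_k(1+q_k^2)\partial_k,\qquad J_1=\sum_k(1-q_k^2)\partial_k,\qquad J_2=\sum_k2q_k\partial_k .
\]
In $J_1^2+J_2^2-J_0^2$ the first-order terms cancel. Since $(1-a^2)(1-b^2)+4ab-(1+a^2)(1+b^2)=-2(a-b)^2$, we get
\begin{equation}\label{eq:casimir}
J_1^2+J_2^2-J_0^2=-2\sum_{k,l}(q_k-q_l)^2\partial_k\partial_l .
\end{equation}

Sum \eqref{eq:closed} over $k$. The left side becomes the derivative of $\E\{\Phi(Q(w_1+x),\dots,Q(w_d+x))\}$ at $x=0$, which vanishes by stationarity. The double sum vanishes by antisymmetry. Hence
\begin{equation}\label{eq:rot}
\E\{J_0\Phi\}=0\qquad\text{for every test function }\Phi .
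\end{equation}
The flow of $J_0$ applies the rotation $q\mapsto(q\cos a+\sin a)/(\cos a-q\sin a)$ to every coordinate. So the law of $Q$ is invariant under all these rotations.

Next, apply \eqref{eq:closed} at the points $sw_k$ with $s>0$, multiply by $w_k$, and sum over $k$. Symmetrizing the double sum replaces $w_k/(w_k-w_l)$ by $1/2$. We then use \eqref{eq:casimir}, and drop $J_0^2$ by \eqref{eq:rot}. With $\bs q(s)=(Q(sw_1),\dots,Q(sw_d))$, the result is
\begin{equation}\label{eq:fp}
\frac d{ds}\E\{\Phi(\bs q(s))\}=\E\{(\mathcal L_s\Phi)(\bs q(s))\},\qquad\mathcal L_s=\pi p\sum_kw_k(1+q_k^2)\partial_k+\frac{J_1^2+J_2^2}{2s}.
\end{equation}

\subsection{Uniqueness}\label{app:unique}

Let $B^1,B^2$ be independent Brownian motions, independent of $Q$. For $\epsilon\in(0,1)$ and $w\in\HH$, let $\bs M_s^w$ solve the linear Stratonovich equation
\[
d\bs M_s^w=\pi p\,w\begin{pmatrix}0&1\\-1&0\end{pmatrix}\bs M_s^w\,ds+\frac1{\sqrt s}\begin{pmatrix}0&1\\1&0\end{pmatrix}\bs M_s^w\circ dB_s^1+\frac1{\sqrt s}\begin{pmatrix}1&0\\0&-1\end{pmatrix}\bs M_s^w\circ dB_s^2
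\]
on $[\epsilon,1]$, with $\bs M_\epsilon^w=\bs I$. Let $\bs M_s^{w_k}$ act on $q_k$ as a M\"obius map, for $k=1,\dots,d$. This defines a diffusion on the product of spheres, with smooth coefficients and generator $\mathcal L_s$. Let $\Phi_s$ be the expectation of $\Phi$ at time $1$, as a function of the position at time $s$. It is a test function, and $\partial_s\Phi_s=-\mathcal L_s\Phi_s$. By \eqref{eq:fp}, $\E\{\Phi_s(\bs q(s))\}$ is constant in $s$. Hence
\begin{equation}\label{eq:flow}
\big(Q(w_k)\big)_{1\le k\le d}\ \overset{\rm law}{=}\ \big(\bs M_1^{w_k}\cdot Q(\epsilon w_k)\big)_{1\le k\le d}.
\end{equation}

Each $\bs M_1^w$ maps $\HH$ into itself. Indeed, a vector solution $(x,y)$ of the linear equation satisfies $d\Im(x\bar y)=\pi p\Im(w)(|x|^2+|y|^2)\,ds\ge0$. We now pass to the unit disc by $q\mapsto(q-\ii)/(q+\ii)$. Almost surely $0$ is not a point of $\Xi$, so $Q(\epsilon w_k)\to Q(0)\in\R$ as $\epsilon\to0$. By rotation invariance, the image $\zeta$ of $Q(0)$ is uniform on the unit circle.

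The maps in \eqref{eq:flow} depend on $\epsilon$, so we need a uniform estimate to replace $Q(\epsilon w_k)$ by $Q(0)$. Let $f(a)=A+C/(a-c)$ map the disc into itself, and put $\hat c=c/|c|$. Then $|c|>1$, and the image has radius $|C|/(|c|^2-1)\le1$. For $|a|\le1=|\zeta|$, we have $|a-c|\ge|c|-1$ and $|\zeta-c|\ge\frac12(|c|+1)|\zeta-\hat c|$. Therefore
\begin{equation}\label{eq:mob}
|f(a)-f(\zeta)|=\frac{|C|\,|a-\zeta|}{|a-c|\,|\zeta-c|}\le\frac{2\,|a-\zeta|}{|\zeta-\hat c|}.
\end{equation}
If $f$ is affine, the final bound holds with $\hat c=1$.

Apply \eqref{eq:mob} with $f$ given by $\bs M_1^{w_k}$ and $a$ the image of $Q(\epsilon w_k)$. The numerator tends to $0$. The denominator is almost surely positive, and its law does not depend on $\epsilon$, because $\zeta$ is uniform and independent of $f$. So the bound tends to $0$ in probability. By \eqref{eq:flow}, the law of $(Q(w_k))_k$ is the limit as $\epsilon\to0$ of the law of $(\bs M_1^{w_k}\cdot Q(0))_k$. The latter depends only on $p$, the $w_k$ and $\epsilon$.

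The points of $\Xi$ are the poles of $Q$. We conclude that, for each $p$, at most one regular law of intensity $p$ has $({\rm P}_\eta)$ for some $\eta$. Such a law has $({\rm P}_\eta)$ for every $\eta$: the function $\tilde Q$ is a rotation of $Q$, so it has the law of $Q$, and the same is then true of its poles and weights.

\subsection{The GOE}\label{app:goe}

Property $({\rm P}_\eta)$ is preserved by dilations. So it remains to check it for one $\Sine_1$ process and one $\eta$. Let $\bs W$ be a GOE matrix, let $\bs u^*$ be standard Gaussian, and take $\alpha=1/2$. Then $\phi(x)=1+\alpha^2-\alpha x\ge1/4$ on $[-2,2]$. Here we choose all eigenvector signs at random. Expanding ${\rm Tr}(\bs X-\frac\alpha n\bs u^*{\bs u^*}^\sT)^2$, the density of $\bs z$ given $(\bs\theta,\bs V)$ is proportional to
\[
\exp\Big(-\frac12\sum_i(1-\alpha\theta_i)z_i^2-\frac{\alpha^2}{4n}\|\bs z\|^4\Big).
\]
Pick $i$ uniformly at random, and let $I=\{i-K,\dots,i+K\}$. Given also the coordinates outside $I$, the density of $\bs z_I$ is proportional to
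\[
\exp\Big(-\frac12\sum_{k\in I}\Big(1+\alpha^2\frac{\|\bs z_{I^c}\|^2}n-\alpha\theta_k\Big)z_k^2-\frac{\alpha^2}{4n}\|\bs z_I\|^4\Big).
\]
In probability, $\|\bs z_{I^c}\|^2/n\to1$ and $\theta_k-\theta_i\to0$ for $k\in I$. So this conditional law is at vanishing total variation distance from that of i.i.d.\ $\normal(0,1/\phi(\theta_i))$ variables. By the last part of Proposition \ref{prop:local}, the $Z_k$ are i.i.d.\ $\normal(0,1/\phi(\Lambda))$ given $\Lambda$ and the gaps.

The Palm distribution determines the stationary law, and passing to it commutes with independent marking. Hence $\Sine_1$ of intensity $p(x)$ has $({\rm P}_{\eta(x)})$ for almost every $x\in(-2,2)$. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the same facts on Palm distributions, the equality condition of Lemma \ref{lem:gauss} holds if and only if $\Pi_x$ has $({\rm P}_{\eta(x)})$ for $\mu$-almost every $x$. By Theorem \ref{thm:char}, this means that the noise has GOE local statistics. In that case $\sS_Z=\sS_\circ$, which proves (a).

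Otherwise $\sS_Z>\sS_\circ$ on $(0,\infty)$. As $\sS_U>0$ there and all three maps are non-decreasing, induction gives $\gamma_T>\gamma_T^\circ$ for $T\ge2$. Since $1/\mmse_U(\gamma)=1+\gamma+\sS_U(\gamma)$ is strictly increasing, $\cE_T<\cE_T^\circ$.

We turn to $T=\infty$. The density $p$ is bounded and its Hilbert transform is in $L^2$, so $\E\{\phi(\Lambda)\}<\infty$. By Jensen's inequality,
\begin{equation}\label{eq:bounded}
\sS_\circ\le\E\{\phi(\Lambda)\}-1,\qquad\text{so that}\qquad\gamma^\circ_\infty<\infty\quad\text{and}\quad\cE_\infty^\circ>0 .
\end{equation}
Let $t\to\infty$ in $\gamma_{t+1}\ge\sS_Z(\sS_U(\gamma_t^\circ))$. By left-continuity,
\[
\gamma_\infty\ge\sS_Z(\sS_U(\gamma^\circ_\infty))>\sS_\circ(\sS_U(\gamma_\infty^\circ))=\gamma_\infty^\circ .
\]
Hence $\cE_T<\cE^\circ_\infty$ for some finite $T$, and Theorem \ref{thm:se} provides the estimator.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
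For the semicircle law, $\mmse_\circ(\tau)=\alpha^{-1}G((1+\alpha^2+\tau)/\alpha)$. The relation $G(w)+1/G(w)=w$ then gives $\sS_\circ(\tau)=\alpha^2(1-\mmse_\circ(\tau))$. At $\gamma=\gamma_\infty^\circ$ and $\tau=\sS_U(\gamma)$, both $\mmse_\circ(\tau)$ and $\mmse_U(\gamma)$ equal $1/(1+\gamma+\tau)$. Hence $\gamma^\circ_\infty=\gamma_*$ and $1-\cE_\infty^\circ=\gamma_*/\alpha^2$.

Suppose that $\hat{\bs u}$ has limiting error $e<1$, up to sign. Then its squared cosine with $\bs u^*$ is at least $1-e-o(1)$. So the matrix $(1-e)\,n\,\hat{\bs u}\hat{\bs u}^\sT/\|\hat{\bs u}\|^2$ has normalized squared error at most $1-(1-e)^2+o(1)$ in probability, and this error is bounded. By Theorem \ref{thm:se}, $\limsup_n{\rm MMSE}_n\le1-(1-\cE_\infty)^2$. Theorem \ref{thm:main} concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}

By \eqref{eq:bounded}, $\sS_\circ$ is bounded and $\cE_\infty^\circ>0$. We show that $\sS_Z$ grows at least like a power, because a close pair of noise eigenvalues nearly pins down two overlaps.

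\begin{lemma}\label{lem:poisson}
Let the local statistics be Poisson. There are $c,\sigma_0>0$, depending only on $\mu$, such that $\sS_Z(\tau)\ge c\,\sigma^{-1/2}-2$ whenever $\alpha\ge1$ and $\sigma=\alpha/\sqrt\tau\le\sigma_0$.
\end{lemma}

\begin{proof}
The constants $c,C$ depend only on $\mu$. Put $\tilde Z_k=\alpha Z_k$, and write the observations as $\tilde Y_k=\tilde Z_k+\sigma N_k$. Let $\mathcal G$ be generated by $\Lambda$, the gaps, and the $\tilde Y_k$ with $k\ne0,1$. Let $f$ be the density of $(\tilde Y_0,\tilde Y_1)$ given $\mathcal G$.

\emph{Step 1: Fisher information.} Let $\sm=\mmse_Z(\tau)\le1/\tau$. For $k=0,1$, the quantity $\sigma^2\partial_k\log f$ is the posterior mean of $\tilde Z_k$ minus $\tilde Y_k$. So the second moment of $\partial_k\log f$ is
\[
\frac{\sigma^2-\alpha^2\sm}{\sigma^4}=\frac{\tau(1-\tau\sm)}{\alpha^2}\le\frac{1-\tau\sm}{\sm}=1+\sS_Z(\tau).
\]
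Apply H\"older's inequality and the Sobolev embedding $H^1(\R^2)\subset L^8(\R^2)$ to $\sqrt f$. For any $\mathcal G$-measurable set $\mathcal B\subset\R^2$ of area at most $C\sigma^2$, we get
\begin{equation}\label{eq:sob}
\mathbb P\{(\tilde Y_0,\tilde Y_1)\in\mathcal B\}\le C\sigma^{3/2}(2+\sS_Z(\tau)).
\end{equation}
It suffices to find such a set of probability at least $c\sigma$.

\emph{Step 2: close pairs.} Restrict $\Lambda=x$ to a set of positive $\mu$-measure on which $1/p(x)$ and $|G(x+\ii0)|$ are bounded. By \eqref{eq:F} and \eqref{eq:Qtilde},
\[
F(w)=e(x)+\pv\sum_j\frac{g_j^2}{\ell_j-w},\qquad-\frac1{F(w)}=\tilde e(x)+\pv\sum_i\frac{\tilde Z_i^2}{t_i-w},\qquad\tilde Z_i^2=\frac1{F'(t_i)}.
\]
Here $e$ and $\tilde e$ are deterministic real functions, and $e(x)=\alpha^{-1}-\Re G(x+\ii0)$ is bounded uniformly in $\alpha\ge1$. Call a point $\ell_0$ of $\Xi$ \emph{good} if:
\begin{itemize}
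\item[(i)] $\ell_1-\ell_0\le\sigma$, and $\ell_0-\ell_{-1}$, $\ell_2-\ell_0$ and $g_{-1}^2,\dots,g_2^2$ all lie in $[1,2]$;
\item[(ii)] all other points are at distance more than $4$ from $\ell_0$, and $\sum(\ell_j-\ell_0)^{-2}\le M$ over these points;
\item[(iii)] $F$ minus the terms $j=-1,\dots,2$ is bounded by $M$ on the disc $|w-\ell_0|\le3$.
\end{itemize}
By the multivariate Mecke formula \cite{LP}, the other points form a weighted Poisson process of intensity $p(x)$. These intensities lie in a compact subset of $(0,\infty)$. By scaling, for a large constant $M$, conditions (ii) and (iii) have probability at least $c$. Hence good points have intensity at least $c\sigma$. So with Palm probability at least $c\sigma$, the point $t_0=0$ lies in $(\ell_0,\ell_1)$ for a good $\ell_0$. We work on this event.

Choose a small constant $\delta$, and let $\sigma\le\delta/4$. On the circle $|w-\ell_0|=\delta$, and at the real points inside it but outside $[\ell_0,\ell_1]$, the terms $j=0,1$ of $F$ add up to at least $1/\delta$ in modulus. The rest of $F$ is bounded there, so $|F|\ge1$ at these points. All zeros of $F$ are real, so $t_0$ is the only one in the disc. Similarly, $F$ has no zero within distance $\delta$ of $\ell_2$. Hence $F'(t_1)\le C$, while $F'(t_0)\ge\sigma^{-2}$. With (ii) and interlacing, this gives
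\begin{equation}\label{eq:good1}
|\tilde Z_0|\le\sigma,\qquad|\tilde Z_1|\ge c,\qquad t_1\le2,\qquad\sum_{i\ne0}t_i^{-2}\le C .
\end{equation}

The function $\Gamma(w)=-1/F(w)+\tilde Z_0^2/w$ is analytic in the disc and bounded by $C$ on its boundary. So $|\Gamma'|\le C$ on $[\ell_0,\ell_1]$. Since $1/F$ vanishes at $\ell_0<0<\ell_1$, we have $\Gamma(\ell_0)<0<\Gamma(\ell_1)$. Therefore
\begin{equation}\label{eq:good2}
|\Gamma(0)|\le C\sigma,\qquad\sum_{i\ne0}\tilde Z_i^2/t_i^2=\Gamma'(0)\le C .
\end{equation}

\emph{Step 3: the set $\mathcal B$.} Define the $\mathcal G$-measurable variable $A=\tilde e(\Lambda)+\pv\sum_{i\ne0,1}(\tilde Y_i^2-\sigma^2)/t_i$, with the limit taken in probability. Then
\[
A+\frac{\tilde Z_1^2}{t_1}-\Gamma(0)=\sum_{i\ne0,1}\frac{2\sigma\tilde Z_iN_i+\sigma^2(N_i^2-1)}{t_i}.
\]
On our event, the right side has conditional variance at most $C\sigma^2$, by \eqref{eq:good1} and \eqref{eq:good2}. So with conditional probability at least $1/2$, we have $|\tilde Z_1^2+t_1A|\le C\sigma$ and $|N_0|,|N_1|\le C$. By \eqref{eq:good1}, $(\tilde Y_0,\tilde Y_1)$ is then within distance $C\sigma$ of one of the points $(0,\pm\sqrt{|t_1A|})$. Let $\mathcal B$ be the union of these two discs, and apply \eqref{eq:sob}.
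\end{proof}

We now finish the proof, allowing constants to depend also on the prior. Since $U_*$ is finitely supported, rounding to the nearest atom gives $\mmse_U(\gamma)\le Ce^{-c\gamma}$. So $\sS_U(\gamma)\ge e^{c\gamma}$ for large $\gamma$, after decreasing $c$. By the Davis--Kahan inequality, $1-\rho_\alpha^2\le C/\alpha^2$, and hence $\gamma_1\ge c\alpha^2$ for large $\alpha$. For every $\gamma\ge\gamma_1$, we thus have $\sS_U(\gamma)/\alpha^2\ge c\,e^{c\gamma}/\gamma$. If $\alpha$ is large enough, Lemma \ref{lem:poisson} applies and gives
\[
\sS_Z(\sS_U(\gamma))\ge c\,(e^{c\gamma}/\gamma)^{1/4}-2\ge2\gamma\qquad\text{for all }\gamma\ge\gamma_1 .
\]
Hence $\gamma_t\to\infty$, and $\cE_\infty=0$. \qed

\end{document}
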